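# A short proof of state evolution for Gaussian AMP under non-symmetric structured noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Liu, Barbier, Mondelli, Liang and Hou obtained the state evolution of an approximate message passing (AMP) algorithm that is tuned to Gaussian noise but run on a rank-one matrix with rectangular rotationally invariant noise. Their argument reduces the claim to Fan's general theorem. We give a direct, self-contained proof. The Onsager terms come from one resolvent identity, and the covariances come from the same identity for a matrix of twice the size. The rest is a single induction that inverts no Gram matrix, so degenerate covariances need no separate treatment. We also show that a moment condition on the initialization, absent from the original statement, is needed when the non-linearities grow quadratically.

## I. Introduction and set-up

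Approximate message passing (AMP) is a standard tool for low-rank estimation, largely because its high-dimensional behavior obeys a deterministic recursion called state evolution (SE) [1], [2]. For rotationally invariant matrices, the SE was predicted in [3] and proved by Fan [4]. Building on [4], Barbier et al. [5] analyzed an AMP that wrongly takes symmetric noise to be Gaussian. Fu et al. [6, Theorem 1] treated the non-symmetric case, and theirs is the theorem we reprove.

The proof in [6] compares the algorithm with an auxiliary AMP covered by [4]. The difficulty thus lies in [4, Appendix B], which spends about twenty pages on partial moment coefficients, identities for four families of matrices, and a conditioning argument. The closest simplification is by Liu and Ma [7]. For symmetric matrices and Lipschitz non-linearities, they reduce Fan's algorithm to orthogonal AMP, invoke the SE of the latter, and match the covariances in a further calculation. Rectangular orthogonal AMP is studied in [8]. A diagrammatic proof for symmetric matrices and polynomial non-linearities appears in [9].

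Our proof uses no auxiliary algorithm, no earlier SE theorem and no combinatorics of partitions. Its two main points are *(i)* a rectangular resolvent identity that gives all the SE formulas at once, and *(ii)* a form of Haar conditioning that needs only bounded coefficients, and hence no non-degeneracy.

Several ingredients are borrowed. Splitting an iterate into a linear part and an orthogonal remainder, then solving the resulting linear system, follows [10], [7]. Conditioning on Haar matrices goes back to [11], [12], and we use it in the manner of Lu's Householder Dice [13]. Çakmak and Opper [14] combine that method with a resolvent centered at finite $n$ to study a linear iteration. Doubling a matrix is the usual device for differentiating matrix functions [15], and it also appears in the Keldysh formalism.

We turn to the model. The data are

$$\mathbf Y=\sqrt{\frac{\lambda_*}{mn}}\,\mathbf u^*\mathbf v^{*\mathsf T}+\mathbf Z\in\mathbb R^{n\times m},\tag{1}$$

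where $\lambda_*\ge0$, $n\le m$ and $n/m\to\alpha\in(0,1]$. The signals are uniform on the spheres of radii $\sqrt n$ and $\sqrt m$, so their empirical laws converge, with all moments, to standard Gaussians $U_*,V_*$. The noise is bi-orthogonally invariant: $\mathbf Z=\mathbf O\boldsymbol\Lambda\mathbf Q^{\mathsf T}$, with $\mathbf O,\boldsymbol\Lambda,\mathbf Q$ independent and $\mathbf O,\mathbf Q$ Haar. Almost surely, its singular values $\sigma_1,\dots,\sigma_n$ stay bounded and their empirical law converges weakly to $\mu$.

## II. Gaussian AMP estimator

Let $(\mathbf u^*,\mathbf v^*,\mathbf u^1)$ be independent of $\mathbf Z$. Suppose that the empirical law of $(\mathbf u^*,\mathbf u^1)$ converges almost surely to that of $(U_*,U_1)$ in the Wasserstein distance $\mathcal W_2$. The Gaussian AMP is

$$\begin{aligned}\mathbf g^t&=\mathbf Y^{\mathsf T}\mathbf u^t-\alpha\beta_t\mathbf v^{t-1},&\mathbf v^t&=v_t(\mathbf g^t),\\ \mathbf f^t&=\mathbf Y\mathbf v^t-\alpha_t\mathbf u^t,&\mathbf u^{t+1}&=u_{t+1}(\mathbf f^t).\end{aligned}\tag{2}$$

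Here $\mathbf v^0=\mathbf 0$, $\beta_1=0$, $\beta_t=\langle u_t'(\mathbf f^{t-1})\rangle$ and $\alpha_t=\langle v_t'(\mathbf g^t)\rangle$, where $\langle\cdot\rangle$ averages the entries of a vector.

***Definitions.*** Given a ratio $\alpha$ and a compactly supported law $\mu$, let $M(z)=\sum_{j\ge1}z^j\int\sigma^{2j}\,d\mu$. The rectangular free cumulants are the coefficients of the formal series $C(z)=zR(z)=\sum_{j\ge1}\kappa_{2j}z^j$ determined by $M=C\big(z(1+M)(1+\alpha M)\big)$; see [16] or [4, Eq. (2.7)]. Inverting the change of variable gives

$$M\big(z/\tau(z)\big)=C(z),\qquad \tau:=(1+C)(1+\alpha C).\tag{3}$$

The SE of [6] is the following recursion, with $V_0=0$:

$$\begin{aligned}G_t&=Z_t+\bar\nu_tV_*-\alpha\bar\beta_tV_{t-1}+\sum_{i<t}B_{ti}V_i,&V_t&=v_t(G_t),\\ F_t&=Y_t+\bar\mu_tU_*-\bar\alpha_tU_t+\sum_{i\le t}A_{ti}U_i,&U_{t+1}&=u_{t+1}(F_t).\end{aligned}\tag{4}$$

The vector $(Z_i)_{i\le t}\sim\mathcal N(0,\Omega)$ is independent of $V_*$, and $(Y_i)_{i\le t}\sim\mathcal N(0,\Sigma)$ is independent of $(U_*,U_1)$. The scalars are $\bar\beta_1=0$ and

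$$\bar\nu_t=\sqrt{\lambda_*\alpha}\,\mathbb E[U_*U_t],\quad \bar\mu_t=\sqrt{\lambda_*/\alpha}\,\mathbb E[V_*V_t],\quad \bar\alpha_t=\mathbb Ev_t'(G_t),\quad\bar\beta_{t+1}=\mathbb Eu_{t+1}'(F_t).$$

Set $\Delta_{ij}=\mathbb E[U_iU_j]$, $\Gamma_{ij}=\mathbb E[V_iV_j]$, $\Phi_{ij}=\mathbb E[\partial U_i/\partial Y_j]$ and $\Psi_{ij}=\mathbb E[\partial V_i/\partial Z_j]$. Then

$$\begin{gathered}B=\alpha\sum_{j\ge0}\kappa_{2j+2}\,\Phi(\Psi\Phi)^j,\qquad \Omega=\alpha\sum_{j\ge0}\kappa_{2j+2}\,\Theta^{(j)},\\ \Theta^{(j)}=\sum_{i=0}^j(\Phi\Psi)^i\Delta(\Psi^{\mathsf T}\Phi^{\mathsf T})^{j-i}+\sum_{i=0}^{j-1}(\Phi\Psi)^i\Phi\Gamma\Phi^{\mathsf T}(\Psi^{\mathsf T}\Phi^{\mathsf T})^{j-1-i}.\end{gathered}\tag{5}$$

The matrices $A$ and $\Sigma$ are obtained from $B$ and $\Omega$ by exchanging $(\Phi,\Delta)$ with $(\Psi,\Gamma)$ and dropping the prefactor $\alpha$. The sums are finite because $\Psi$ is lower triangular and $\Phi$ is strictly so.

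We assume that $v_t'$ and $u_{t+1}'$ are almost surely continuous at $G_t$ and $F_t$, respectively. This is the continuity assumption of [6] for the last partial derivative only. We also assume one of the following.

- **(a)** The non-linearities are Lipschitz.
- **(b)** The non-linearities are pseudo-Lipschitz of order 2, or of any finite order, and $(\mathbf u^*,\mathbf u^1)$ converges in every $\mathcal W_p$.

Derivatives are understood as versions that are bounded in case (a) and polynomially bounded in case (b).

**Theorem 1 (State evolution of Gaussian AMP).** *For every $t\ge1$ and all $\phi,\psi$ pseudo-Lipschitz of order 2, almost surely*

$$\begin{aligned}\frac1m\sum_{i\le m}\phi(g^1_i,\dots,g^t_i,v^1_i,\dots,v^t_i,v^*_i)&\to\mathbb E\phi(G_1,\dots,G_t,V_1,\dots,V_t,V_*),\\ \frac1n\sum_{i\le n}\psi(f^1_i,\dots,f^t_i,u^1_i,\dots,u^{t+1}_i,u^*_i)&\to\mathbb E\psi(F_1,\dots,F_t,U_1,\dots,U_{t+1},U_*).\end{aligned}$$

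*The covariances $\Omega$ and $\Sigma$ may be singular.*

*Proof idea.* Exposing a Haar matrix along the iteration produces a few Gaussian vectors on each of its two sides. A vector orthogonal to those on one side is mapped to a combination of those on the other. By Stein's identity, this applies to an iterate minus its linear part, which is therefore Gaussian in the singular basis. There it is multiplied by polynomials in the singular values. Lemma 1 shows that these are centered, so the same principle applies on the way back, and it also gives the covariance. Appendices A and B contain the complete proof.

The statement in [6] allows order-2 non-linearities together with only $\mathcal W_2$ convergence of $\mathbf u^1$. Read literally, that combination is false. Take $n=m$, $\lambda_*=0$, $\mathbf Z=2\mathbf O$, $v_1(x)=x$, $u_2(x)=x^2$ and $\mathbf u^1=\mathbf u^*+n^{2/5}(1,0,\dots,0)^{\mathsf T}$. Then $U_1=U_*$ and $\mathbb EU_2^2<\infty$. However, $\mathbf f^1=3\mathbf u^1$, so $\|\mathbf u^2\|^2/n$ grows like $n^{3/5}$.

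Case (a) keeps every initialization allowed in [6]. Case (b) keeps every non-linearity, under the mode of convergence used in [4], on which the original proof relies.

## III. Resolvent form of the state evolution

### A. Interlacing the two sides

Write $k\equiv l$ when $k$ and $l$ have the same parity, and number the half-steps of (2) as follows.

| | $\mathbf x^k$ | $\mathbf h^k$ | $\eta_k$ | $\mathbf x_*^k$ | $n_k$ | $\mathbf Z_k$ | $\mathbf O_k$ | $d_k$ | $X_k$ | $H_k$ | $W_k$ | $X_*^k$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $k=2t-1$ | $\mathbf u^t$ | $\mathbf g^t$ | $v_t$ | $\mathbf u^*$ | $n$ | $\mathbf Z^{\mathsf T}$ | $\mathbf O$ | $\alpha$ | $U_t$ | $G_t$ | $Z_t$ | $U_*$ |
| $k=2t$ | $\mathbf v^t$ | $\mathbf f^t$ | $u_{t+1}$ | $\mathbf v^*$ | $m$ | $\mathbf Z$ | $\mathbf Q$ | $1$ | $V_t$ | $F_t$ | $Y_t$ | $V_*$ |

The algorithm becomes

$$\mathbf h^k=\mathbf Z_k\mathbf x^k+a_k\mathbf x_*^{k+1}-b_k\mathbf x^{k-1},\qquad\mathbf x^{k+1}=\eta_k(\mathbf h^k),\tag{6}$$

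where $a_k=\sqrt{\lambda_*/(mn)}\,\langle\mathbf x^k_*,\mathbf x^k\rangle$, $b_1=0$ and $b_k=d_k\langle\eta'_{k-1}(\mathbf h^{k-1})\rangle$.

Call a matrix *odd* if its entries with $k\equiv l$ vanish, and *even* if its other entries vanish. Let $D=\operatorname{diag}(d_k)$. To an odd nilpotent $P$ and an even $J$ we associate the odd and even matrices

$$K=DPR(P^2),\qquad S=D\sum_{j\ge0}\kappa_{2j+2}\sum_{i=0}^{2j}P^iJ(P^{\mathsf T})^{2j-i}.\tag{7}$$

If $P$ is lower triangular, the leading $k\times k$ blocks of $K,S$ depend only on those of $P,J$.

Take $\bar P_{kl}=\mathbb E[\partial X_k/\partial W_l]$, which is odd and strictly lower triangular, and take $\bar J_{kl}=\mathbb E[X_kX_l]$ for $k\equiv l$. With the odd indices listed first,

$$\bar P=\begin{pmatrix}0&\Phi\\\Psi&0\end{pmatrix},\quad\bar J=\begin{pmatrix}\Delta&0\\0&\Gamma\end{pmatrix},\quad\bar K=\begin{pmatrix}0&B\\A&0\end{pmatrix},\quad\bar S=\begin{pmatrix}\Omega&0\\0&\Sigma\end{pmatrix}.$$

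Indeed, even and odd $i$ in (7) give the two sums in $\Theta^{(j)}$. Thus (4) reads

$$H_k=W_k+\bar a_kX_*^{k+1}-\bar b_kX_{k-1}+\sum_{l<k}\bar K_{kl}X_l,\qquad X_{k+1}=\eta_k(H_k),\tag{8}$$

where $(\bar a_k,\bar b_k)$ is $(\bar\nu_t,\alpha\bar\beta_t)$ for $k=2t-1$ and $(\bar\mu_t,\bar\alpha_t)$ for $k=2t$.

### B. From the Onsager terms to the covariance

Let $\mu_k=d_k\mu+(1-d_k)\delta_0$. The next lemma holds for every ratio $\alpha$, every compactly supported $\mu$, and every assignment of parities to a finite index set.

**Lemma 1 (Centered resolvent).** *Let $P,J,K,S$ be as in (7). Then*

$$T(\sigma):=(\sigma I-K)\big(I-P(\sigma I-K)\big)^{-1}$$

*is a polynomial in $\sigma$, the matrix $T(0)$ is odd, and*

$$\int T_{kl}\,d\mu_k=0\qquad(k\not\equiv l),\tag{9}$$

$$\int\big(T(J-PSP^{\mathsf T})T^{\mathsf T}\big)_{kl}\,d\mu_k=S_{kl}\qquad(k\equiv l).\tag{10}$$

*Proof.* Let $D'=\operatorname{diag}(d_k')$ be $D$ with $\alpha$ and $1$ exchanged, so that $PD=D'P$. Evaluate $R,C,\tau$ at $P^2$. The resulting matrices commute with $P,D,D'$, and $PK=D'C$. Hence

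$$\big(I-P(\sigma I-K)\big)(I+DC+\sigma P)=(I+D'C-\sigma P)(I+DC+\sigma P)=\tau-\sigma^2P^2.$$

The right side is the identity plus a nilpotent matrix, so its inverse is a polynomial in $\sigma$. Multiplying out,

$$T=\Big[\sigma I+\big(\sigma^2I-DR(I+D'C)\big)P\Big](\tau-\sigma^2P^2)^{-1}.\tag{11}$$

In particular $T(0)$ is odd. For $k\not\equiv l$ we get $T_{kl}=(e(P^2)P)_{kl}$, where $e$ is the scalar series

$$e(z)=\frac{\sigma^2-d_kR\,(1+d'_kC)}{\tau-\sigma^2z}.$$

Since $\tau=(1+d_kC)(1+d_k'C)$, identity (3) yields

$$\int(1+ze)\,d\mu_k=\frac1{1+d_kC}\int\frac{d\mu_k}{1-\sigma^2z/\tau}=\frac{1+d_kM(z/\tau)}{1+d_kC}=1.$$

So every coefficient of $e$ has mean zero, which proves (9).

For (10), double the index set and give the second copy the opposite parities. The matrix $\tilde P$ below is again odd and nilpotent, and its weight matrix is $\operatorname{diag}(D,D')$. By (7), the matrices associated with it are

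$$\tilde P=\begin{pmatrix}P&J\\0&P^{\mathsf T}\end{pmatrix},\qquad\tilde K=\begin{pmatrix}K&S\\0&K^{\mathsf T}\end{pmatrix},\qquad\tilde T=\begin{pmatrix}T&\Pi\\0&T^{\mathsf T}\end{pmatrix}$$

for some $\Pi$. Put $L=\sigma I-K$. The upper right block of $\tilde T=(\sigma I-\tilde K)(I+\tilde P\tilde T)$ reads

$$(I-LP)\Pi=LJT^{\mathsf T}-S(I+TP)^{\mathsf T}.$$

As $(I-LP)^{-1}L=T$ and $(I-LP)^{-1}=I+TP$, we obtain

$$\Pi=T(J-PSP^{\mathsf T})T^{\mathsf T}-S-TPS-S(TP)^{\mathsf T}.$$

Integrate an entry with $k\equiv l$ against $\mu_k=\mu_l$. The left side vanishes by (9) for $\tilde P$. The last two terms vanish by (9) for $P$, because $P$ is odd and $S$ is even. What remains is (10). ∎

## IV. Perspectives

Free cumulants enter the proof only through (3), as the coefficients that center a resolvent. The covariance formula is then a consequence of the Onsager formula. It is natural to ask whether this extends to spectral initialization, or to a number of iterations growing with $n$. The conjectures of [6] on the mismatched Bayes estimator are a separate matter and are not addressed here.

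## References

[1] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[2] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[3] M. Opper, B. Çakmak and O. Winther, "A theory of solving TAP equations for Ising models with general invariant random matrices," *J. Phys. A*, 2016.

[4] Z. Fan, "Approximate message passing algorithms for rotationally invariant matrices," *Ann. Statist.*, 2022; arXiv:2008.11892.

[5] J. Barbier, T. Hou, M. Mondelli and M. Sáenz, "The price of ignorance: how much does it cost to forget noise structure in low-rank matrix estimation?" *NeurIPS*, 2022.

[6] T. Fu, Y. Liu, J. Barbier, M. Mondelli, S. Liang and T. Hou, "Mismatched estimation of non-symmetric rank-one matrices corrupted by structured noise," *IEEE ISIT*, 2023, pp. 1178–1183.

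[7] S. Liu and J. Ma, "Unifying AMP algorithms for rotationally-invariant models," arXiv:2412.01574.

[8] H. Chen, S. Liu and J. Ma, "Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models," arXiv:2512.19334.

[9] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[10] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, 2024.

[11] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[12] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, 2020.

[13] Y. M. Lu, "Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," arXiv:2101.07464.

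[14] B. Çakmak and M. Opper, "Inverse of a sum of random matrices: a dynamical mean-field approach," arXiv:2609.21140.

[15] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[16] F. Benaych-Georges, "Rectangular random matrices, related convolution," *Probab. Theory Relat. Fields*, 2009.

## Appendix A. Gaussian arrays and Haar matrices

We condition on $(\mathbf u^*,\mathbf v^*,\mathbf u^1,\boldsymbol\Lambda)$ and treat these data as deterministic. The almost sure statements below come from summable tail bounds, uniform over data with given moment bounds, so the joint law across different $n$ plays no role.

An *array* is a matrix with $n$ or $m$ rows and a fixed number of columns. Let $p$ range over $\{2\}$ in case (a) and over $[2,\infty)$ in case (b). We write

- $\mathbf y\Rightarrow Y$ if the empirical law of the rows of $\mathbf y$ converges to the law of $Y$ in each such $\mathcal W_p$;
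- $\mathbf y\simeq\mathbf y'$ if $\|\mathbf y-\mathbf y'\|^p=o(n)$ for each such $p$, in the unnormalized Euclidean norm.

Thus $\simeq$ allows an error $o(\sqrt n)$ in case (a), and $O(n^\delta)$ for all $\delta>0$ in case (b). We also use it for vectors of fixed dimension.

A function $F(\vartheta,y)$ of finitely many variables is *tame* if, for parameters $\vartheta,\vartheta'$ in any bounded set,

$$|F(\vartheta,y)-F(\vartheta',y')|\le \mathrm{const}\cdot(1+\|y\|+\|y'\|)^q\big(\|y-y'\|+(1+\|y\|)\|\vartheta-\vartheta'\|\big),$$

with $q=0$ in case (a) and some finite $q$ in case (b). Tameness is preserved by sums, by multiplication by a parameter, and by composition with $\eta_k$. If $\mathbf y\Rightarrow Y$, $\mathbf y'\simeq\mathbf y$ and $\vartheta\to\bar\vartheta$, then for tame $F$ applied row by row,

$$\mathbf y'\Rightarrow Y,\qquad(\mathbf y,F(\vartheta,\mathbf y))\Rightarrow(Y,F(\bar\vartheta,Y)),\qquad F(\vartheta,\mathbf y')\simeq F(\vartheta,\mathbf y).\tag{12}$$

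The first claim holds because $\sum_i\|y_i-y_i'\|^p\le\|\mathbf y-\mathbf y'\|^p$. The second follows from the tameness bound and Hölder's inequality. The third is immediate in case (a). In case (b) it holds because bounded moments force $\max_i\|y_i\|=O(n^\delta)$ for all $\delta>0$.

**Lemma 2 (Gaussian averages).** *Let $\boldsymbol\xi\Rightarrow\Xi$ be a deterministic array, $\mathbf N$ an array of i.i.d. standard Gaussians, and $F$ a tame function. Let $N$ be a standard Gaussian vector. Almost surely, the following hold for all bounded sequences $c,\vartheta$, even those depending on $\mathbf N$.*

*(i) If $c^{\mathsf T}c\to S$, then $(\boldsymbol\xi,\mathbf Nc)\Rightarrow(\Xi,W)$, with $W\sim\mathcal N(0,S)$ independent of $\Xi$.*

*(ii) With $\mathbb E$ acting on $N$ only,*

$$\frac1{\sqrt n}\sum_i\Big(\mathbf N_iF(\vartheta,\xi_i,\mathbf N_i)-\mathbb E[NF(\vartheta,\xi_i,N)]\Big)\simeq0,$$

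*where $\xi_i$ and $\mathbf N_i$ are the rows of the two arrays.*

*Proof.* Hoeffding's inequality and Borel–Cantelli, applied to a countable convergence-determining class of bounded Lipschitz functions, give weak convergence of $(\boldsymbol\xi,\mathbf N)$ to the product law. The $p$-th moments of both marginals converge, so $(\boldsymbol\xi,\mathbf N)\Rightarrow(\Xi,N)$. Passing to subsequences along which $c$ converges gives (i).

In case (a), consider any subsequence with $\vartheta\to\bar\vartheta$. By $\mathcal W_2$ convergence, the averages over $i$ of both terms in (ii) tend to $\mathbb E[NF(\bar\vartheta,\Xi,N)]$. This proves (ii).

In case (b), first fix $\vartheta$ in a ball of integer radius. The summands are independent and centered, and their moments of each order are bounded on average over $i$. By the Marcinkiewicz–Zygmund inequality, every moment of the normalized sum is bounded, uniformly in $n$ and $\vartheta$. An $n^{-1}$-net of the ball has polynomial size. Markov's inequality and Borel–Cantelli therefore bound the normalized sum by $n^\delta$ on the whole net, for each $\delta>0$ and all large $n$. Its Lipschitz constant in $\vartheta$ is $O(\sqrt n)$, so the bound extends to the ball. ∎

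In particular, $\mathbf N^{\mathsf T}\mathbf N/n\to I$ for an array with $n$ rows, and likewise for $m$ rows. Hence $\mathbf y\simeq\mathbf y'$ implies $\mathbf N^{\mathsf T}\mathbf y/\sqrt n\simeq\mathbf N^{\mathsf T}\mathbf y'/\sqrt n$. Also, if $\mathbf y\simeq\mathbf Nc$ with $c$ bounded, the normalized Gram matrix of $\mathbf y$ is $c^{\mathsf T}c+o(1)$.

Now fix $t$. Let $\mathcal V_k\subset\mathbb R^{n_k}$ be the span of the vectors $\mathbf x^j$ with $j\equiv k$ and $\mathbf Z_j\mathbf x^j$ with $j\not\equiv k$, for $j\le2t$. For $\mathbf y\in\mathcal V_k$ write $\hat{\mathbf y}=\mathbf O_k^{\mathsf T}\mathbf y$.

**Lemma 3 (Haar conditioning).** *On an enlarged probability space there are four independent standard Gaussian arrays $\mathbf N^k,\hat{\mathbf N}^k$, with $n_k$ rows and indexed by $k$ modulo 2, such that the following holds almost surely. For every sequence $\mathbf y\in\mathcal V_k$ with $\|\mathbf y\|=O(\sqrt n)$:*

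*(i) if $(\mathbf N^k)^{\mathsf T}\mathbf y/\sqrt n\simeq0$, then $\hat{\mathbf y}\simeq\hat{\mathbf N}^kc$ for a bounded $c$;*

*(ii) if $(\hat{\mathbf N}^k)^{\mathsf T}\hat{\mathbf y}/\sqrt n\simeq0$, then $\mathbf y\simeq\mathbf N^kc$ for a bounded $c$.*

*Proof.* Half-step $j$ of (6) accesses the Haar matrices through one product with $\mathbf O_j^{\mathsf T}$, followed by one with $\mathbf O_{j+1}$. We describe how to expose $\mathbf O$. The matrix $\mathbf Q$ is exposed in the same way, in the order in which the products occur.

Keep a list of pairs $(\mathbf e_i,\hat{\mathbf e}_i)_{i\le s}$, with the $\mathbf e_i$ orthonormal and $\mathbf e_i=\mathbf O\hat{\mathbf e}_i$. When $\mathbf O^{\mathsf T}\mathbf x$ is required, choose a unit vector $\mathbf e$ orthogonal to the $\mathbf e_i$ such that $\mathbf x\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s,\mathbf e)$. If $\mathbf x$ is already in the old span, any measurable choice will do. Reveal $\hat{\mathbf e}=\mathbf O^{\mathsf T}\mathbf e$ and append the pair. Products with $\mathbf O$ are treated symmetrically.

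Each chosen vector is a function of the past. By invariance of Haar measure and induction, given the past, $\mathbf O$ and $\mathbf Q$ are independent and uniform among the orthogonal matrices that respect their lists. So $\hat{\mathbf e}$ is uniform on the unit sphere orthogonal to the $\hat{\mathbf e}_i$. Draw fresh independent $\rho\sim\chi_{n-s}$ and $\gamma\sim\mathcal N(0,I_s)$. Then

$$\rho\,\hat{\mathbf e}+\sum_{i\le s}\gamma_i\hat{\mathbf e}_i$$

is a standard Gaussian vector independent of the past. Its distance to $\sqrt n\,\hat{\mathbf e}$ is at most $|\rho-\sqrt n|+\|\gamma\|$, which is almost surely $O(\log n)$.

Collect these Gaussian vectors in $\hat{\mathbf N}^1$ and the chosen vectors $\mathbf e$ in $\mathbf E$. The products with $\mathbf O$ similarly give $\mathbf N^1$ and $\hat{\mathbf E}$. Thus $\sqrt n\,\mathbf O^{\mathsf T}\mathbf E\simeq\hat{\mathbf N}^1$ and $\sqrt n\,\mathbf O\hat{\mathbf E}\simeq\mathbf N^1$. The columns of $(\mathbf E,\mathbf O\hat{\mathbf E})$ are orthonormal, and their span contains $\mathcal V_1$. Therefore

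$$\hat{\mathbf y}=\mathbf O^{\mathsf T}\mathbf E\,\mathbf E^{\mathsf T}\mathbf y+\hat{\mathbf E}(\mathbf O\hat{\mathbf E})^{\mathsf T}\mathbf y\simeq\hat{\mathbf N}^1\frac{\mathbf E^{\mathsf T}\mathbf y}{\sqrt n}+\hat{\mathbf E}\frac{(\mathbf N^1)^{\mathsf T}\mathbf y}{\sqrt n}.$$

This gives (i) with $c=\mathbf E^{\mathsf T}\mathbf y/\sqrt n$. Exchanging the two sides gives (ii). ∎

## Appendix B. Proof of the state evolution

### A. Decomposition of the iterates

Fix an outcome on which Lemma 3 and the finitely many instances of Lemma 2 used below hold. The rest of the argument is deterministic.

We will construct, row by row, an odd strictly lower triangular matrix $P$ depending on $n$. Define $K$ and $T$ from $P$ as in Section III, but with the ratio $n/m$ and the empirical singular law of $\mathbf Z$. Put $\sigma_i=0$ for $n<i\le m$. Then (9) is the exact identity

$$\sum_{i\le n_{k+1}}T_{kl}(\sigma_i)=0\qquad(k\not\equiv l).\tag{13}$$

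The empirical cumulants are polynomials in $n/m$ and the empirical moments, so they converge to those of $\mu$. Consequently, if a leading block of $P$ converges to that of $\bar P$, the same blocks of $K$ and, by (11), of the coefficients of $T$ converge to those of $\bar K$ and $\bar T$. Here $\bar T$ is built from $(\bar P,\alpha,\mu)$. Define

$$\mathbf w^k=\mathbf Z_k\mathbf x^k-\sum_{l<k}K_{kl}\mathbf x^l\in\mathcal V_{k+1},\qquad\mathbf r^k=\mathbf x^k-\sum_{l<k}P_{kl}\mathbf w^l\in\mathcal V_k.\tag{14}$$

We prove the following statements by induction on $k\le2t$.

- **(A$_k$)** The scalars $a_k,b_k$ and row $k$ of $P$ converge to $\bar a_k,\bar b_k$ and row $k$ of $\bar P$.
- **(B$_k$)** $(\mathbf N^k)^{\mathsf T}\mathbf r^k/\sqrt n\simeq0$.
- **(C$_k$)** $\mathbf w^k\simeq\mathbf N^{k+1}c$ for a bounded $c$, and $\langle\mathbf w^k,\mathbf w^l\rangle/n_{k+1}\to\bar S_{kl}$ for all $l\le k$ with $l\equiv k$.

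### B. The induction step

Assume the three statements for all indices below $k$. For $k=1$ nothing is assumed, and the array $\mathbf w$ below is empty.

*1) The law of the iterates.* Let $\boldsymbol\xi=(\mathbf u^*,\mathbf u^1)$ if $k$ is odd and $\boldsymbol\xi=\mathbf v^*$ if $k$ is even, with limit $\Xi$. Let $\mathbf w$ have the columns $\mathbf w^j$ with $j<k$ and $j\not\equiv k$. By (C), $\mathbf w\simeq\mathbf N^kc$, where $c^{\mathsf T}c$ converges to the corresponding block of $\bar S$. Lemma 2(i) gives $(\boldsymbol\xi,\mathbf w)\Rightarrow(\Xi,W)$, with $W=(W_j)_j$ distributed as in the SE. For these $j$, equations (6) and (14) give

$$\mathbf h^j=\mathbf w^j+a_j\mathbf x_*^{j+1}-b_j\mathbf x^{j-1}+\sum_{l<j}K_{jl}\mathbf x^l,\qquad\mathbf x^{j+1}=\eta_j(\mathbf h^j).\tag{15}$$

This is recursion (8), with a vector $\vartheta$ of coefficients that converges by (A) to its SE value $\bar\vartheta$. It expresses each $\mathbf h^j$ and $\mathbf x^{j+1}$ as a tame function of $(\vartheta,\boldsymbol\xi,\mathbf w)$. By (12),

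$$\big(\boldsymbol\xi,(\mathbf h^j,\mathbf x^{j+1})_{j<k,\,j\not\equiv k}\big)\Rightarrow\big(\Xi,(H_j,X_{j+1})_{j<k,\,j\not\equiv k}\big).\tag{16}$$

Hence $a_k\to\bar a_k$, and $\langle\mathbf x^k,\mathbf x^l\rangle/n_k\to\bar J_{kl}$ for $l\le k$ with $l\equiv k$. The growth bound on $\eta'_{k-1}$ and its almost sure continuity at $H_{k-1}$ give $b_k\to\bar b_k$.

*2) Removing the linear part.* Write $\mathbf x^k=F(\vartheta,\boldsymbol\xi,\mathbf w)$, and let $\nabla F$ be the gradient in $w$ computed by the chain rule. In (15), each $h_j$ equals $w_j$ plus a function of earlier coordinates, so $w\mapsto h$ preserves Lebesgue measure. The chain rule is therefore valid for almost every $w$.

Let $N,N'$ be independent standard Gaussian vectors. Holding $\vartheta$ and $c$ fixed in the expectation, define the entries $\pi=(P_{kj})_{j<k,\,j\not\equiv k}$ of row $k$ by

$$\pi=\frac1{n_k}\sum_i\mathbb E\,\nabla F\big(\vartheta,\xi_i,c^{\mathsf T}N+N'/n\big).$$

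The term $N'/n$ gives the last argument a density even when $c^{\mathsf T}c$ is singular. For a uniformly random $i$, the argument of $\nabla F$ converges in law to $(\bar\vartheta,\Xi,W)$, where $\nabla F$ is almost surely continuous. In case (a), $\nabla F$ is bounded. In case (b), it grows polynomially and all moments of its argument are bounded. Thus $\pi\to\mathbb E\nabla F(\bar\vartheta,\Xi,W)$, which completes (A$_k$).

Gaussian integration by parts in $N$ gives

$$\frac1{n_k}\sum_i\mathbb E\Big[N\Big(F(\vartheta,\xi_i,c^{\mathsf T}N+N'/n)-\pi^{\mathsf T}c^{\mathsf T}N\Big)\Big]=c\pi-c\pi=0.$$

By tameness, deleting $N'/n$ changes the left side by $O(1/n)$. By (12),

$$\mathbf r^k\simeq F(\vartheta,\boldsymbol\xi,\mathbf N^kc)-\mathbf N^kc\pi.$$

The right side is a tame function of $(\boldsymbol\xi,\mathbf N^k)$ with bounded parameter $(\vartheta,c,\pi)$. Lemma 2(ii) now yields (B$_k$).

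*3) Passing to the singular basis.* From here on, all small matrices are restricted to indices at most $k$. The vectors in (14) with these indices have norm $O(\sqrt n)$. By (B) and Lemma 3(i), $\hat{\mathbf r}^j\simeq\hat{\mathbf N}^jc_j$ with bounded $c_j$, for each $j\le k$.

By (B) and (C), $\langle\mathbf r^j,\mathbf w^l\rangle=o(n)$ whenever $j\le k$, $l<k$ and $l\not\equiv j$. Taking inner products in $\mathbf x^j=\mathbf r^j+\sum_lP_{jl}\mathbf w^l$, and using that $\mathbf O_j$ is an isometry, we find

$$c_j^{\mathsf T}c_l=\frac{\langle\mathbf r^j,\mathbf r^l\rangle}{n_j}+o(1)\to(\bar J-\bar P\bar S\bar P^{\mathsf T})_{jl}\qquad(j\equiv l).\tag{17}$$

Pad the hatted vectors with zeros to length $m$. Let $\hat x_i,\hat w_i,\hat r_i\in\mathbb R^k$ collect their $i$-th coordinates. In the singular basis, (14) reads

$$\hat w_i=(\sigma_iI-K)\hat x_i,\qquad\hat x_i=P\hat w_i+\hat r_i,$$

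and therefore $\hat w_i=T(\sigma_i)\hat r_i$. Extend $\hat{\mathbf N}^1$ to $m$ rows by independent Gaussians, drawn before the outcome was fixed. Since the matrices $T(\sigma_i)$ are uniformly bounded,

$$\hat{\mathbf w}^l\simeq\Big(\sum_{j\le k}T_{lj}(\sigma_i)\,(\hat{\mathbf N}^jc_j)_i\Big)_{i\le n_{k+1}}\qquad(l\le k,\ l\equiv k).\tag{18}$$

The added rows contribute nothing. They occur only when $l$ and $j$ are both odd and $i>n$, and then $T_{lj}(\sigma_i)=T_{lj}(0)=0$.

*4) Returning to the original basis.* The $\sigma_i$ are bounded, so their empirical law converges in every $\mathcal W_p$. In both cases we may therefore apply the case (b) versions of Lemma 2 and (12) to the right side of (18), with data $(\sigma_i)_{i\le n_{k+1}}$ and the first $n_{k+1}$ rows of $(\hat{\mathbf N}^1,\hat{\mathbf N}^2)$.

The two Gaussian arrays are independent, so Lemma 2(ii) and (13) give

$$\frac{(\hat{\mathbf N}^{k+1})^{\mathsf T}\hat{\mathbf w}^k}{\sqrt n}\simeq\frac1{\sqrt n}\sum_{j\not\equiv k}c_j\sum_{i\le n_{k+1}}T_{kj}(\sigma_i)=0.$$

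By Lemma 3(ii), $\mathbf w^k\simeq\mathbf N^{k+1}c$ for a bounded $c$.

By Lemma 2(i) and (17), the rows $\big(\sigma_i,((\hat{\mathbf N}^jc_j)_i)_{j\le k}\big)$ with $i\le n_{k+1}$ converge to the law $\mu_k\otimes\mathcal N(0,\bar J-\bar P\bar S\bar P^{\mathsf T})$. Here coordinates of opposite parity are independent, in agreement with this covariance being even. Equations (18) and (10) then give, for $l\equiv k$,

$$\frac{\langle\mathbf w^k,\mathbf w^l\rangle}{n_{k+1}}=\frac{\langle\hat{\mathbf w}^k,\hat{\mathbf w}^l\rangle}{n_{k+1}}\to\int\big(\bar T(\bar J-\bar P\bar S\bar P^{\mathsf T})\bar T^{\mathsf T}\big)_{kl}\,d\mu_k=\bar S_{kl}.$$

This proves (C$_k$) and closes the induction. It also shows that the SE is well defined, since each covariance is a limit of Gram matrices.

Finally, (16) uses only the statements with indices below $k$, so it holds for $k=2t$ and $k=2t+1$. Pseudo-Lipschitz functions of order 2 are continuous with at most quadratic growth, so these two instances of (16) give the two limits in Theorem 1. ∎
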